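# Local Quasi-Projections with Optimal Error Constants

Claude

*Autonomous unpublished manuscript*

We ask whether the constant in the bound $\|s-Q_hs\|_p\le Ch^L\|s^{(L)}\|_p$ must increase when an exact projection on the real line is replaced by a quasi-projection with finite filters. For $p=2$ and a real, stable, exponentially decaying generator of order $L$, we construct a finite-filter quasi-dual whose constant is exactly that of least-squares approximation. There is one explicitly described exception, in which only the exact dual will do. For these quasi-duals, Unser's two-term error bound holds with one term only, and with the least constant possible in such a bound. We then consider all operators built from one real compactly supported generator and one real compactly supported analysis measure. Their constants are at least a Wirtinger constant $\kappa_p$. We prove that some such operator attains $\kappa_p$ if and only if $1<p\le\infty$ or $L\le3$. For $1<p<\infty$, a B-spline and an explicit finite filter suffice. For $p=\infty$ and $L\ge4$, an optimal generator can be continuous but cannot be continuously differentiable.

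## 1. INTRODUCTION

A quasi-projection approximates a function $s$ at step $h$ by

$$Q_hs(x)=\sum_{k\in\mathbb Z}\Big(\int s(hk+hy)\,\tilde\varphi(dy)\Big)\varphi\Big(\frac xh-k\Big).\tag{1}$$

Here $\varphi$ is the generator, and $\tilde\varphi$ is an analysis function or, more generally, a finite measure. Let $V(\varphi)$ be the closed span of the integer translates of $\varphi$. If $\tilde\varphi$ is the dual of $\varphi$ in this space, (1) is the orthogonal projection $P_h$. The dual usually has infinite support.

Unser [19] proposed to use a *quasi-dual of order $L$* instead. This is a generator of $V(\varphi)$ whose cross-correlation with $\varphi$ reproduces polynomials of degree less than $2L$ from their samples. It can be a finite combination of translates of $\varphi$. His main result, for exponentially decaying functions of approximation order $L$, is

$$\|s-Q_hs\|_2\le C_1h^{2L}\|s^{(2L)}\|_2+C_2h^L\|s^{(L)}\|_2,\qquad s\in W_2^{2L}.\tag{2}$$

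The bound of Unser and Daubechies [20] for $P_h$ has the same form but different constants.

Let $E_p(Q)$ be the least constant in

$$\|s-Q_hs\|_p\le E_p(Q)\,h^L\|s^{(L)}\|_p,\qquad s\in W_p^L,\ h>0.\tag{3}$$

Conditions for estimates of this kind are well understood [7, 8, 11]. Blu and Unser [2, 3] gave explicit upper bounds and asymptotic expansions in $L_2$. The benchmark for $E_p(Q)$ comes from the theory of widths. It is

$$\kappa_p=\sup\big\{\|f\|_{L_p(0,1)}:\ f(x+1)=-f(x),\ \|f^{(L)}\|_{L_p(0,1)}\le1\big\}.\tag{4}$$

In particular $\kappa_2=\pi^{-L}$, and $\pi^L\kappa_\infty$ is Favard's constant. The exact results of that theory [13, 17, 21] use cardinal spline interpolation and related operators, which in general are nonlocal. Local methods that attain widths are known for classes of second order [10, 16]. We know of no published example with $L\ge3$. Suitably truncating an optimal filter gives $\kappa_p+\varepsilon$, and the question is whether $\varepsilon$ can be zero.

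Our first aim is to sharpen (2) in its own setting. Apart from one degenerate case, which we characterize, a finite-filter quasi-dual can be chosen so that $C_1=0$ and $C_2=E_2(P)$ (Theorem 1). With $C_1=0$, no approximation from the same spaces admits a smaller $C_2$.

Our second aim is to settle the question in every $L_p$, $1\le p\le\infty$. Call $Q$ *local* if $\varphi\in L_p$ and the finite measure $\tilde\varphi$ are real and compactly supported. As in [19, Section 5], $\tilde\varphi$ need not belong to $V(\varphi)$. Every local operator has $E_p(Q)\ge\kappa_p$, and we prove that

$$\text{some local }Q\text{ has }E_p(Q)=\kappa_p\quad\Longleftrightarrow\quad p>1\ \text{ or }\ L\le3.\tag{5}$$

Section 2 collects the facts about kernels and splines that we need. Section 3 treats quasi-duals in $L_2$. Section 4 proves (5) for $1<p<\infty$ and $L\ge3$, using a stability estimate that is derived in the Appendix. Section 5 covers the endpoint norms and the low orders, and Section 6 lists some remaining questions.

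## 2. PRELIMINARIES: ERROR KERNELS AND SPLINES

By scaling, we take $h=1$. The order $L$ is a positive integer. We write $\nabla f=f-f(\cdot-1)$ and

$$G(y)=\frac{y_+^{L-1}}{(L-1)!},\qquad G^-(y)=G(y)-\frac{y^{L-1}}{(L-1)!},\qquad M=\nabla^LG=\nabla^LG^-.$$

Thus $M$ is the B-spline on $[0,L]$, and $\beta=M(\cdot+L/2)$ is its centered version. Splines have degree $L-1$ and simple knots. For a function $w$ and a sequence $q$, put

$$w_y(z)=\sum_jw(y+j)z^j,\qquad q*w=\sum_kq(k)w(\cdot-k).$$

### 2.1. Local Operators

Let $Q$ be local with $E_p(Q)<\infty$. Then $Q$ reproduces polynomials of degree less than $L$. Indeed, if $m<L$ and lower degrees are reproduced, then $x^m-Qx^m$ is 1-periodic. Testing (3) on $x^m\chi(x/n)$, with a smooth cutoff $\chi$ equal to 1 near 0, shows that its norm on a period is $O(n^{m-L})$.

Taylor's formula now gives $s-Qs=\int K(\cdot,t)s^{(L)}(t)\,dt$, where

$$K(x,t)=G(x-t)-\sum_k\varphi(x-k)\Psi(t-k),\qquad\Psi(t)=\int G(u-t)\,\tilde\varphi(du).\tag{6}$$

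The kernel vanishes for large $|x-t|$, and $E_p(Q)$ is its operator norm on $L_p$. To see this, take $g$ with compact support, and let $s$ be the $L$th difference of $G*g$ with a large integer step. Then $s^{(L)}$ and $s-Qs$ are the same combination of disjoint translates of $g$ and $Kg$.

With $\psi(y)=\int M(y+u)\tilde\varphi(du)$, we have $K(x,-y)=k[\varphi,\psi](x,y)$, where

$$k[\varphi,\psi](x,y)=G(x+y)-\sum_{j+l\ge0}\binom{j+l+L-1}{L-1}\varphi(x-j)\psi(y-l).$$

The symmetry of this expression yields

$$E_\infty(Q)=\operatorname*{ess\,sup}_x\int|k[\varphi,\psi]|\,dy,\qquad E_1(Q)=\operatorname*{ess\,sup}_x\int|k[\psi,\varphi]|\,dy.\tag{7}$$

### 2.2. The Lower Bound

Call $g$ *antiperiodic* if $g(\cdot+1)=-g$. Such a function has a unique antiperiodic primitive $D^{-1}g$, and

$$D^{-L}g(x)=\int_0^1\Gamma(x-t)g(t)\,dt,\qquad\Gamma(y)=2^{-L}M_y(-1).$$

Hence $\pi^{-L}\le\kappa_p\le\kappa_1=\kappa_\infty=\int_0^1|\Gamma|$. The last number is $1/2$, $1/8$, $1/24$ for $L=1,2,3$ [9].

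**PROPOSITION 1.** *Every local operator satisfies $E_p(Q)\ge\kappa_p$.*

*Proof.* Take $f\ne0$ as in (4). The function $\tau\mapsto\int f(y+\tau)\tilde\varphi(dy)$ is real, continuous and antiperiodic, so it has a zero. After translating $f$, all the coefficients of $Qf$ therefore vanish. For $s_n=f\chi(\cdot/n)$, both $Qs_n$ and $s_n^{(L)}-f^{(L)}\chi(\cdot/n)$ have norm $O(n^{1/p-1})$. Thus $\|s_n-Qs_n\|_p/\|s_n^{(L)}\|_p$ tends to $\|f\|_{L_p(0,1)}/\|f^{(L)}\|_{L_p(0,1)}$. ■

### 2.3. Euler–Frobenius Polynomials

The following facts are classical (cf. [15]).

**LEMMA 1.** *Let $L\ge3$.*

(i) *The nonzero roots of $M_y$ are negative and simple. There are $L-2$ of them if $y\in\mathbb Z$, and $L-1$ otherwise. The values of $M'_y$ at consecutive roots are nonzero and alternate in sign.*

(ii) *For $z<0$, the function $y\mapsto M_y(z)$ has at most one zero modulo 1.*

*Proof.* Assume $0\le y<1$, and put $F(v)=e^{yv}/(1+e^v)$ and $z=-e^v$. The geometric series shows that $F^{(L-1)}(v)$ and $F^{(L-2)}(v)$ are constant positive multiples of $e^{yv}(1-z)^{-L}M_y(z)$ and $e^{yv}(1-z)^{-L}M'_y(z)$. Rolle's theorem, with the zero limits at $\pm\infty$, gives at least $n$ real zeros of $F^{(n)}$, or $n-1$ if $y=0$. For $n=L-1$ and $n=L-2$, these exhaust the nonzero roots of the polynomials $M_y$ and $M'_y/(1-z)$. The roots are therefore simple and interlace, which proves (i).

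For $z<0$, the $(L-2)$th derivative of $y\mapsto M_y(z)$ is piecewise linear with integer knots and nonzero slopes. It has at most $n+1$ zeros in $[0,n]$. Rolle's theorem, with $n$ large, gives (ii). ■

Since $\Gamma$ is even about $L/2$, it vanishes at $y_*$, where $y_*=0$ for odd $L$ and $y_*=1/2$ for even $L$. For $L\ge3$, this zero is simple and unique modulo 1. It follows that

$$\kappa_\infty-\int_0^1\Gamma(y+\xi)\operatorname{sgn}\Gamma(y)\,dy\asymp\xi^2,\qquad|\xi|\le\tfrac12,\tag{8}$$

because the left side is twice the integral of $|\Gamma|$ over an interval of length $|\xi|$ with endpoint $y_*$.

### 2.4. Cardinal Interpolation

We use the following facts from [15]. The symbol $\hat b(\omega)=\sum_k\beta(k)e^{-ik\omega}$ satisfies $0<\hat b\le1$ and $\hat b=1+O(\omega^2)$. The fundamental spline $\ell=b^{-1}*\beta$ is even and decays exponentially. The interpolation operator $Is=\sum_ks(k)\ell(\cdot-k)$ reproduces all splines of polynomial growth with knots in $\mathbb Z+L/2$. We denote its error kernel by $\mathcal K$ and introduce a sign pattern $\sigma$:

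$$\mathcal K(x,t)=G(x-t)-\sum_j\ell(x-j)G(j-t),\qquad\sigma(t)=\sin\pi(t+L/2).$$

The sign structure of $\mathcal K$ goes back to de Boor and Schoenberg [6]. We prove the version needed here.

**LEMMA 2.** *Let $L\ge3$. For some $\alpha>0$, we have $|\partial_x\mathcal K|\le Ce^{-\alpha|x-t|}$ and, wherever the denominator is nonzero,*

$$0<\mathcal H(x,t):=\frac{\mathcal K(x,t)}{\sin(\pi x)\,\sigma(t)}\le Ce^{-\alpha|x-t|}.$$

*Proof.* Replacing $G$ by $G^-$ does not change $\mathcal K$. Using $G$ for $t\ge x$ and $G^-$ for $t<x$, we see that $\partial_x\mathcal K$ and $\partial_x\partial_t\mathcal K$ are $O(e^{-\alpha|x-t|})$. The kernel vanishes for $x\in\mathbb Z$, and also at the *nodes* $t\in\mathbb Z+L/2$. Integrating the mixed derivative gives the upper bound.

Fix $x\notin\mathbb Z$. Let $k=\mathcal K(x,\cdot)$, and let $k_n$ be its $2n$-periodization, so that $k_n\to k$ pointwise. Let $S$ be a $2n$-periodic spline with integer knots. Its values at the nodes of a period can be prescribed freely. Since $k_n+S$ has at most $2n+1$ knots per period, Rolle's theorem shows that it cannot alternate strictly in sign at $2n+2$ points of a period.

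Suppose that $k\sigma$ has opposite signs at two points. For large $n$ and a suitable small $S$, the function $k_n+S$ alternates at these two points and the $2n$ nodes, which is impossible. Thus $k\sigma$ has one sign. It is that of $\sin\pi x$, since $\mathcal K\sigma=\pi^{-L}\sin\pi x$.

Suppose next that $k$ vanishes on an interval, which we may assume avoids $x$. The part of $k$ on the side away from $x$, extended by zero, is a bounded spline with integer knots that vanishes at the nodes. It is therefore zero. Its $(L-1)$th derivative has jumps $\pm\ell(x-j)$, so the series $\ell_x(z)$ terminates in one direction. The identity $\ell_x\beta_0=\beta_x$ then extends to the punctured unit disk or to the exterior of the disk. By Lemma 1 and symmetry, $\beta_0$ has a root in each region and shares no nonzero root with $\beta_x$. This is a contradiction.

Finally, suppose that $k(t_1)=0$ between two consecutive nodes, where, say, $k\ge0$. In that cell, $k$ takes positive values on both sides of $t_1$. Let $e$ be the 2-periodic spline with integer knots and values $\pm1$ at the nodes, signed so that $e(t_1)\le0$. For small $\varepsilon>0$ and then large $n$, the function $k_n+\varepsilon(e-\frac12)$ has three sign changes in that cell and one in every other cell. This is again impossible. ■

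## 3. QUASI-DUALS WITH THE LEAST-SQUARES CONSTANT

As in [19], let $\varphi$ be real and exponentially decaying, with $\hat a(\omega)=\sum_k|\hat\varphi(\omega+2\pi k)|^2>0$. Assume that it has approximation order $L$, so that $E_2(P)<\infty$. Define

$$\Omega=E_2(P)^{-1/L},\qquad S(\omega)=\frac1{\hat a(\omega)}\sum_k\frac{|\hat\varphi(\omega+2\pi k)|^2}{1-((\omega+2\pi k)/\Omega)^{2L}}.$$

Exponential decay makes $\hat a$ analytic and $S$ meromorphic near the real axis.

**THEOREM 1.** *Let $\varphi$ be as above, and suppose that $S\not\equiv1$. This holds, in particular, whenever $E_2(P)\ne\pi^{-L}$. Then there is a finite symmetric filter $r$ such that $\tilde\varphi=r*r*\varphi$ is a quasi-dual of order $L$ and*

$$\|s-Q_hs\|_2\le E_2(P)\,h^L\|s^{(L)}\|_2,\qquad s\in W_2^L,\ h>0.\tag{9}$$

*If $S\equiv1$, the exact dual is the only $\tilde\varphi=q*\varphi$ with $q\in\ell_1$ for which (9) holds.*

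The same operator results from using $r*\varphi$ for both analysis and synthesis. The theorem therefore also provides a quasi-orthogonal generator in the sense of [19]. The proof starts from the Fourier decomposition of [5, 18]. Related optimality criteria for exact projections appear in [22].

*Proof.* For $|\omega|<\pi$ and $\tilde\varphi=q*\varphi$, put

$$u_k=\frac{\hat\varphi(\omega+2\pi k)}{\sqrt{\hat a(\omega)}},\quad w_k=\Big(\frac{\omega+2\pi k}\Omega\Big)^{2L}-1,\quad\lambda=\overline{\hat q}\,\hat a,\quad\theta=1-|1-\lambda|^2.$$

The operator $Q$ maps $x=(\hat s(\omega+2\pi k))_k$ to $\lambda\langle x,u\rangle u$, and $\|u\|=1$. Hence (9) holds if and only if, for almost every $\omega$ and all finitely supported $x$,

$$\sum_kw_k|x_k|^2+\theta|\langle x,u\rangle|^2\ge0.\tag{10}$$

By the definition of $\Omega$, this holds for $\theta=1$. It follows that $\Omega\le\pi$. Otherwise two weights would be negative near $\omega=\pi$, and a vector $x\perp u$ supported on those indices would violate (10).

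For $\Omega<|\omega|<\pi$, all weights are positive. There $\theta\ge0$ suffices, and $S<0$. In particular, $S\equiv1$ forces $\Omega=\pi$.

For $|\omega|<\Omega$, only $w_0$ is negative, and (10) requires $\theta>0$. By the Cauchy–Schwarz inequality, the infimum of the left side subject to $x_0=1$ is

$$w_0+\frac{|u_0|^2}{\theta^{-1}+\sum_{k\ne0}|u_k|^2/w_k}.$$

This is nonnegative exactly when $S\ge1/\theta$. Taking $\theta=1$ shows that $S\ge1$ on $(-\Omega,\Omega)$, and the condition there becomes

$$|1-\lambda|^2\le1-1/S.\tag{11}$$

If $S\equiv1$, this forces $\lambda=1$, as claimed.

Otherwise $1-1/S$ is meromorphic, bounded on $(-\Omega,\Omega)$, and not identically zero. It is thus analytic on the closed interval, with finitely many zeros $\pm\omega_i$. For a large integer $n\ge L$, the trigonometric polynomial

$$Z(\omega)=(1-\cos\omega)^n\prod_i(\cos\omega-\cos\omega_i)^n$$

satisfies $Z^2\le C(1-1/S)$ there.

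The function $\hat a^{-1/2}$ is analytic in the variable $\cos\omega\in[-1,1]$. Subtract its Hermite interpolant at the zeros of $Z$, divide by $Z$, and approximate the quotient uniformly by a polynomial. For each $\varepsilon>0$, this gives a cosine polynomial $\hat r$ with $|\hat r-\hat a^{-1/2}|\le\varepsilon|Z|$.

For small $\varepsilon$, we have $\hat r>0$, and $\lambda=\hat r^2\hat a$ satisfies both (11) and $|1-\lambda|\le1$. This proves (9). Moreover, $\lambda=1+O(\omega^{2L})$. The cross-correlation has transform $\lambda|\hat\varphi|^2/\hat a$. By the Strang–Fix conditions, this is $1+O(\omega^{2L})$ at the origin and vanishes to order $2L$ at the other multiples of $2\pi$. So $\tilde\varphi$ is a quasi-dual. ■

For the B-spline, $E_2(P)=\pi^{-L}$. This is known [13, 17], and it also follows from Theorem 2 and Proposition 3 below. In this case $S-1$ is a positive multiple of $\sum_k(\pi^{2L}-(\omega+2\pi k)^{2L})^{-1}$ on $(0,\pi)$. For $L\ge2$, the sum is positive near $0$. Finite-filter quasi-dual splines therefore attain $\pi^{-L}$.

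## 4. OPTIMAL FINITE FILTERS IN $L_p$

Let $L\ge3$ and $1<p<\infty$. Write $p'=p/(p-1)$ and $p^*=\max(p,p')$. We use the Neumann-series filters of Chui and Diamond [4],

$$\hat q_N=\sum_{j=0}^{N-1}(1-\hat b)^j,$$

which have at most $LN$ taps. Fix an even smooth function $\theta$ supported in $[-1,1]$, with integral 1 and vanishing moments of orders $1,\dots,L-1$. Put $\theta_\varepsilon=\varepsilon^{-1}\theta(\cdot/\varepsilon)$ and $\theta_0=\delta_0$. In this section and in the Appendix, constants depend only on $L$ and on this fixed $\theta$.

**THEOREM 2.** *For each $L\ge3$, there is a constant $C_L$ with the following property. If $1<p<\infty$, $N\ge C_L\log p^*$ and $0\le\varepsilon\le1/(C_Lp^*)$, then the local operator with $\varphi=\beta$ and $\tilde\varphi=q_N*\theta_\varepsilon$ satisfies*

$$\|s-Q_hs\|_p\le\kappa_p\,h^L\|s^{(L)}\|_p,\qquad s\in W_p^L,\ h>0.$$

A single operator is thus optimal for all $p$ in a given compact subinterval of $(1,\infty)$. It may use point samples or a smooth analysis function.

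The idea is that the sharp inequality for $\mathcal K$ has a remainder, and this remainder absorbs small perturbations with the right symmetry. The precise statement is proved in the Appendix.

**PROPOSITION 2.** *Let $L\ge3$ and $1<p<\infty$. There is $\kappa\in[\pi^{-L},\kappa_p]$ such that, for all $u\in L_p$ and $v\in L_{p'}$,*

$$\mathcal D(u,v):=\frac{\|u\|_p^p}p+\frac{\|v\|_{p'}^{p'}}{p'}-\frac{\langle v,\mathcal Ku\rangle}\kappa\ge0.$$

*Moreover, let $c$ be bounded and supported in $[-L,L]$, with $\int c\,w^{(L)}=0$ for every odd antiperiodic $w$ that has $w^{(L)}\in L_1(0,1)$. Then, for every integer $m$,*

$$\sum_k\big|\langle v,\beta(\cdot-k)\rangle\,\langle u,c(\cdot-k+m)\rangle\big|\le C(p^*)^2\|c\|_\infty(1+|m|)^2\,\mathcal D(u,v).\tag{12}$$

*Proof of Theorem 2.* For $N\ge L$, write

$$1/\hat b-\hat q_N=(1-\hat b)^N/\hat b=\hat e_N(\omega)(1-e^{-i\omega})^L.$$

Since $\max(1-\hat b)<1$, the $C^4$ norm of $\hat e_N$ is at most $C\vartheta^N$ for some $\vartheta<1$. Consequently

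$$\sum_m(1+|m|)^2|e_N(m)|\le C\vartheta^N,\qquad\sum_m(1+|m|)^2|q_N(m)|\le C.$$

We have $\nabla^Ls(0)=\langle s^{(L)},c\rangle$ with $c=M(-\cdot)$. Taylor's formula gives $s(0)-\langle s,\theta_\varepsilon\rangle=\langle s^{(L)},c_\varepsilon\rangle$, where $c_\varepsilon$ is supported in $[-\varepsilon,\varepsilon]$ and $\|c_\varepsilon\|_\infty\le C\varepsilon^{L-1}$. Both functionals annihilate odd antiperiodic functions.

With $u=s^{(L)}$, the error is $s-Qs=\mathcal Ku+Ru$, where

$$Ru=\sum_{k,m}\big\langle u,\ e_N(m)c(\cdot-k+m)+q_N(m)c_\varepsilon(\cdot-k+m)\big\rangle\,\beta(\cdot-k).$$

If $C_L$ is large enough, (12) gives, for all $u\in L_p$ and $v\in L_{p'}$,

$$|\langle v,Ru\rangle|\le C(p^*)^2(\vartheta^N+\varepsilon^{L-1})\mathcal D(u,v)\le\kappa\mathcal D(u,v).$$

For $\|u\|_p=\|v\|_{p'}=1$, this says that $\langle v,(\mathcal K+R)u\rangle\le\kappa\le\kappa_p$. ■

## 5. THE ENDPOINT NORMS

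### 5.1. Attaining Favard's Constant

**THEOREM 3.** *For every $L\ge3$, there is a local operator with a continuous piecewise polynomial generator and $E_\infty(Q)=\kappa_\infty$.*

For $x\in[0,1]$, the kernel $\mathcal K(x,\cdot)$ has the sign of $\sigma$. We make it compactly supported while keeping the mass with the wrong sign below a small multiple of $(x-\frac12)^2$. By (8), this costs nothing.

*Proof.* Throughout, $x\in[0,1]$ and $\xi=|x-\frac12|$. We choose first a small $\eta>0$ and then a large odd $N$. Implied constants depend only on $L$.

*Step 1: Factoring the interpolation operator.* By symmetry and Lemma 1, $\beta_{1/2}(z)=\frac12(1+z^{-1})n(z)$, where $n$ is a symmetric Laurent polynomial without roots on the unit circle. Thus $I$ has the form (1) with the even pair

$$\varphi^*=n^{-1}*\beta,\qquad\mu^*=\sum_j(n*b^{-1})(j)\delta_j.$$

Here $\varphi^*(\pm\frac12)=\frac12$, and $\varphi^*$ vanishes at the other half-integers. Fix $\rho\in(0,1)$ with $e^{-\alpha}\le\rho^2$ such that $\varphi^*$, its derivative, and the masses of $\mu^*$ are $O(\rho^{2|\cdot|})$.

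Put $\gamma(t)=\Gamma(\frac12-t)$. Since $Is(\frac12)=0$ for antiperiodic $s$, we have $\sum_j(-1)^j\mathcal K(\frac12,t+j)=\gamma(t)$. Lemmas 1 and 2 give $\gamma/\sigma\asymp1$. Away from the nodes, define

$$A^*(t)=\sum_{j\ge1}\frac{\mathcal K(\frac12,t+j)}{\gamma(t+j)}.$$

The ratio $\mathcal K(\frac12,\cdot)/\gamma$ is nonnegative and even about $\frac12$, and its integer translates sum to 1. Hence $A^*(-t)=1-A^*(t)$, and $0\le A^*(t)\le C\rho^{2t}$ for $t\ge0$.

Let $\Psi^*$ correspond to $\mu^*$ in (6). For $t\ge\frac12$, we have $\mathcal K(\frac12,t)=-\frac12(\Psi^*(t)+\Psi^*(t-1))$. Telescoping gives $\Psi^*=2\gamma A^*$ on $[0,\infty)$.

*Step 2: The analysis measure.* Let $W(t)=\rho^t/(1+\rho^t)$. Let $\chi$ be smooth and nonincreasing, equal to 1 on $[0,3]$ and to 0 on $[4,\infty)$. For $t\ge0$, set

$$A(t)=\chi(t/N)\big[(1-\eta)A^*(t)+\eta W(t)\big],\qquad A(-t)=1-A(t).$$

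Then set

$$w=2\gamma(A-A^*),\qquad\tilde\varphi=\mu^*+(-1)^Lw^{(L)}.$$

Both $\gamma$ and $\gamma A^*$ are splines, so $w^{(L)}$ is a measure. It is even because $w(-t)=(-1)^Lw(t)$. Since $w=-\Psi^*$ beyond $4N$, the measure $\tilde\varphi$ is supported in $[-4N,4N]$. Its moments of order less than $L$ are those of $\mu^*$. Its function $\Psi$ is $\Psi^*+w$, which equals $2\gamma A$ on $[0,\infty)$.

The bracket defining $A$ is asymptotic to $\eta\rho^t$ as $t\to\infty$. For large $N$, therefore,

$$|w(t)|\le C\eta\rho^{|t|},\quad|\nabla^L\Psi(t)|\le C\rho^{|t|}\quad(t\in\mathbb R),\qquad0\le A(t+1)\le\rho^{3/4}A(t)\quad(t\ge N).\tag{13}$$

*Step 3: The generator.* Let $u=\sum_{j\ge0}\binom{j+L-1}{L-1}\varphi^*(\cdot-j)$. Then $\nabla^Lu=\varphi^*$, and $|u(y)|\le C|\cos\pi y|\rho^{2|y|}$ for $y\le-1$.

Let $\zeta$ equal 1 on $(-\infty,-N]$, vanish on $[1-N,\infty)$, and be linear in between. Let $\Lambda(y)=\operatorname{dist}(y,\frac12\mathbb Z)$ on $[0,1]$, and $\Lambda=0$ elsewhere. With $\varepsilon=\rho^{2N/3}$, define

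$$d=-\zeta u+\varepsilon\Lambda(\cdot+N),\qquad\varphi(y)=\varphi^*(y)+(\nabla^Ld)(y)+(\nabla^Ld)(-y).$$

This function is even, continuous, piecewise polynomial, and supported in $[-N,N]$. The corrections are $L$th differences, so the new operator $Q$ still reproduces polynomials of degree less than $L$. We have $|d(x-k)|\le C\varepsilon\xi\rho^{2|k-N|}$ and, because $N$ is odd,

$$\varphi(x-k)=\varphi^*(\tfrac12-k)+(-1)^{k+1}\varepsilon\Lambda(x)\left[\binom L{N-k}-\binom L{N-1+k}\right]+O(\xi\rho^{2|k|}).\tag{14}$$

We now estimate $J(x)$, the integral of the negative part of $K(x,\cdot)\operatorname{sgn}\sigma$.

*Step 4: The range $|t|\le2N$.* By (6),

$$K(x,t)=\mathcal K(x,t)-\sum_k\varphi^*(x-k)w(t-k)-\sum_k(\varphi-\varphi^*)(x-k)\Psi(t-k).$$

Summation by parts and (13) bound the last sum by $C\varepsilon\xi\rho^{||t|-N|}$. Up to $O(\eta\xi\rho^{|t|})$, the first sum equals

$$\tfrac12(w(t)+w(t-1))=\eta\mathcal K(\tfrac12,t)-\eta\gamma(t)\big(W(t-1)-W(t)\big).$$

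The bound on $\partial_x\mathcal K$ then gives

$$K(x,t)=(1-\eta)\mathcal K(x,t)+\eta\gamma(t)\big(W(t-1)-W(t)\big)+O\big(\eta\xi\rho^{|t|}+\varepsilon\xi\rho^{||t|-N|}\big).$$

The first two terms have the sign of $\sigma$, and the second has modulus at least $c\eta\rho^{|t|}|\sigma(t)|$. For positive numbers $a$ and $m$, the integral of $(a-m|\sigma|)_+$ over a unit interval is at most $a^2/m$. This range therefore contributes to $J(x)$ at most

$$C\xi^2\sum_{j\in\mathbb Z}\frac{(\eta\rho^{|j|}+\varepsilon\rho^{||j|-N|})^2}{\eta\rho^{|j|}}\le C\xi^2\big(\eta+\eta^{-1}\rho^{N/3}\big).$$

*Step 5: The tails.* For $t\ge2N$, put $a_k=A(t-k)$. Then

$$K(x,t)=2\gamma(t)\sum_{k\le N}(-1)^{k+1}\varphi(x-k)a_k,\qquad0\le a_{k-1}\le\rho^{3/4}a_k\quad(k\le N).$$

By (14), the sum is at least $\frac12(a_1-a_0)+(\varepsilon\Lambda(x)-C\xi\rho^{3N/4})a_N$. If $\xi\le\frac14$, then $\Lambda(x)=\xi$, and this is nonnegative for large $N$. If $\xi>\frac14$, the bound $|K(x,t)|\le C\rho^{t-N}$ gives a contribution of at most $C\rho^N\xi^2$. The range $t\le-2N$ is handled by the symmetry $(x,t)\mapsto(1-x,1-t)$.

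*Step 6: Conclusion.* The function $D^{-L}\operatorname{sgn}\sigma$ is odd about every integer, so $Q$ annihilates it. Using (8), we obtain

$$\int|K(x,t)|\,dt=(D^{-L}\operatorname{sgn}\sigma)(x)+2J(x)\le\kappa_\infty-c\xi^2+C\xi^2\big(\eta+\eta^{-1}\rho^{N/3}\big).$$

For small $\eta$ and then large $N$, this is at most $\kappa_\infty$. ■

### 5.2. An Obstruction

The generator just constructed has corners, and for $L\ge4$ some such singularity is necessary. In $L_1$, formula (7) gives the role of the generator to $\psi$, which is automatically of class $C^{L-2}$.

**THEOREM 4.** *Let $L\ge4$, and let $Q$ be local. Then $E_1(Q)>\kappa_1$. If $\varphi\in C^1$, then also $E_\infty(Q)>\kappa_\infty$.*

*Proof.* Suppose that either assertion fails. By (7), there are compactly supported $a\in C^1$ and $g\in L_1$ such that $k=k[a,g]$ vanishes for large $|x+y|$ and $\int|k(x,y)|dy\le\kappa_\infty$. This holds for every $x$, since $x\mapsto k(x,\cdot)$ is a $C^1$ map into $L_1$. The definition of $k$ gives

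$$a_x(z)g_y(z)=M_{x+y}(z)-(1-z)^L\sum_jk(x,y+j)z^j.\tag{15}$$

*Step 1: An extremal point.* The function $V(x)=\int_0^1g_y(-1)\operatorname{sgn}\Gamma(x+y)\,dy$ is continuous and antiperiodic. Let $x_0$ be a nonisolated zero of $V$ or, if there is none, a zero at which $V$ changes sign. Then $x_0$ is an accumulation point of both $\{V\ge0\}$ and $\{V\le0\}$. Setting $z=-1$ in (15) and using (8), we get

$$\int k(x,y)\operatorname{sgn}\Gamma(x'+y)\,dy=\kappa_\infty-2^{-L}a_x(-1)V(x')+O((x-x')^2).\tag{16}$$

Put $k_0=k(x_0,\cdot)$ and $k_1=\partial_xk(x_0,\cdot)$. We use (16) three times.

First, $x=x'=x_0$ shows that $k_0(y)\Gamma(x_0+y)\ge0$ almost everywhere.

Second, take $x=x_0+\xi$ and $x'=x_0$. The negative part of $k(x,\cdot)\operatorname{sgn}\Gamma(x_0+\cdot)$ has integral $O(\xi^2)$. Dividing by $|\xi|$ and letting $\xi\to0$ from both sides, we find that $k_1=0$ almost everywhere on $\{k_0=0\}$.

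Third, take $x=x_0$ and $x'=x_0+\xi_n$, where $0\ne\xi_n\to0$ and $a_{x_0}(-1)V(x')\le0$. The functions $\Gamma(x_0+\cdot)$ and $\Gamma(x'+\cdot)$ have opposite signs on the integer translates of an interval of length $|\xi_n|$ with endpoint $y_*-x_0$. The integral of $|k_0|$ over this set is $O(\xi_n^2)$. Hence there are points $y_n$, avoiding any prescribed null set, with

$$x_0+y_n\to y_*,\qquad\sum_j|k_0(y_n+j)|\to0.\tag{17}$$

*Step 2: The roots of $\Phi=a_{x_0}$.* By (15), $\Phi(1)g_y(1)=1$, so neither factor is the zero polynomial. By (15) and (17), the Laurent polynomial $\Phi$ divides $B=M_{y_*}$.

By Lemma 1, $B$ has $2m+1$ nonzero roots, where $m=\lfloor L/2\rfloor-1\ge1$. They are simple and negative. By symmetry they are invariant under inversion, so $-1$ is the middle one.

If $\zeta$ is a nonzero root of $\Phi$, then (15) and the sign of $k_0$ give $M_y(\zeta)M_y(-1)\ge0$ for all $y$. Thus $M'_{y_*}(\zeta)$ and $M'_{y_*}(-1)$ have the same sign. By Lemma 1(i), $\zeta$ lies an even number of places from $-1$ in the ordered list of roots of $B$. The number $d$ of nonzero roots of $\Phi$ therefore satisfies

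$$d\le2\lfloor m/2\rfloor+1.\tag{18}$$

*Step 3: The exponents of $\Phi_1=a'_{x_0}$.* Take $y=y_n$ with $n$ large, and put $u=x_0+y$. In ascending powers of $z$, the coefficients of $\Phi g_y/(1-z)^L$ and $\Phi_1g_y/(1-z)^L$ are, respectively,

$$G(u+j)-k_0(y+j)\qquad\text{and}\qquad G'(u+j)-k_1(y+j).$$

If $u+j\le0$, the second vanishes whenever the first does. If $u+j\ge\frac14$, the first is nonzero by (17). An index with $0<u+j<\frac14$ exists only if $y_*=0$ and $u>0$. Thus the lowest exponent of $\Phi_1$ is at least that of $\Phi$, except that in this last case it may be smaller by one.

Expanding in descending powers replaces $G$ by $G^-$. This gives the corresponding statement for the highest exponents, with an exception only if $y_*=0$ and $u<0$.

After multiplying both polynomials by the same power of $z$, we may write $\Phi=\sum_{j=0}^d\phi_jz^j$ and $\Phi_1=\sum_j\dot\phi_jz^j$. The exponents of $\Phi_1$ lie in $\{0,\dots,d\}$, apart from at most one further exponent $j_0\in\{-1,d+1\}$ when $L$ is odd.

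*Step 4: Polynomial reproduction.* The moments $\sum_j(u+j)^iM(u+j)$ with $i<L$ do not depend on $u$. Hence $M'_u(e^v)+vM_u(e^v)=O(v^L)$. Equation (15) and its derivative in $x$ then give $\Phi_1(e^v)+v\Phi(e^v)=O(v^L)$. Equivalently,

$$\sum_j\big(\dot\phi_jF(j)+\phi_jF'(j)\big)=0\quad\text{for every polynomial }F\text{ of degree less than }L.$$

Let $w(t)=\prod_{j=0}^d(t-j)$. Let $e=1$ for even $L$, and $e(t)=t-j_0$ for odd $L$. Taking for $F$ the multiples of $we$, we see that the nonzero vector $(\phi_jw'(j)e(j))_{j=0}^d$ annihilates all polynomials of degree at most $2m-d$. This forces $d\ge m+1$.

By (18), $m$ is even and $d=m+1\ge3$. Moreover, $\Phi$ has all the roots permitted in Step 2. In particular $\phi_0=\phi_d$, and $\Phi$ has the root of $B$ of largest modulus.

Since $2m-d=d-2$, the formula for divided differences shows that $\phi_jw'(j)^2=\lambda(j)/e(j)$ for a polynomial $\lambda$ of degree at most one. This quotient is monotone on $[0,d]$ and has equal values at the ends, so it is constant. Thus $\phi_j$ is proportional to $\binom dj^2$, and the moduli of the roots of $\Phi$ add up to $d^2$.

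The moduli of the $2d-1$ nonzero roots of $B$ add up to $M(2)/M(1)=4^d-2d-1$ if $L=2d+1$. If $L=2d$, they add up to the larger number $M(\frac32)/M(\frac12)=3^{2d-1}-2d$. The largest modulus is therefore at least $(4^d-2d-1)/(2d-1)$. For $d\ge3$ this exceeds $d^2$, a contradiction. ■

Consequently, for $L\ge4$, no fixed local operator is optimal along a sequence $p\downarrow1$. Otherwise $\|Kg\|_p\le\kappa_1\|g\|_p$ would pass to the limit for bounded, compactly supported $g$. Some dependence of the filter on $p$ in Theorem 2 is thus unavoidable.

### 5.3. Low Orders

The following proposition completes the proof of (5).

**PROPOSITION 3.** *A local operator attains $\kappa_p$ when $L\le2$ and $1\le p\le\infty$, and also when $L=3$ and $p\in\{1,\infty\}$.*

*Proof.* For $L\le2$, the operator $I$ is local. If $L=1$, the error vanishes at one end of each half-cell. Odd reflection at that end and even reflection at the other produce an antiperiodic function, to which (4) applies.

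If $L=2$, the error on $[0,1]$ is obtained from $s''$ by a kernel of one sign. Replace $s''$ by the $p$-mean of $|s''(t)|$ and $|s''(1-t)|$. This preserves its norm and, by Minkowski's inequality, does not decrease that of the error. The new error is symmetric and vanishes at both ends, so it has a $C^1$ antiperiodic extension. Again (4) applies.

For $L=3$, take the classical three-point projector (cf. [12])

$$\varphi=M,\qquad\tilde\varphi=-\tfrac12\delta_1+2\delta_{3/2}-\tfrac12\delta_2.$$

Let $\|s'''\|_\infty\le1$ and $e=s-Qs$. At an integer, $e$ is one quarter of the fourth central difference of $s$ with step $\frac12$. The cubic B-spline has total variation $\frac43$, so $|e(k)|\le\frac14\cdot\frac18\cdot\frac43=\frac1{24}$.

Let $\Pi s$ be the quadratic interpolant at $0,\frac12,1$. On $[0,1]$, the polynomials $Qs$ and $\Pi s$ have the same middle Bernstein coefficient. Hence

$$e(x)=(s-\Pi s)(x)+(1-x)^2e(0)+x^2e(1).$$

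Since $|s-\Pi s|\le x(1-x)/12$, we get $|e|\le\frac1{24}=\kappa_\infty$. By (7), the operator with generator $\psi$ and analysis measure $\delta_0$ then attains $\kappa_1$. ■

## 6. CONCLUSION

In one dimension, finite filters usually cost nothing in the worst-case error constant. Outside the degenerate case of Theorem 1, a suitable quasi-dual matches the least-squares constant exactly. Among local operators, the optimal constant $\kappa_p$ is attained except when $p=1$ and $L\ge4$. Three questions remain.

- Theorems 1 and 3 give no explicit support sizes, and we have not estimated the dependence of $C_L$ on $L$.
- We do not know whether the logarithmic growth in $p^*$ in Theorem 2 is necessary.
- The analysis measures in Theorems 2 and 3 are not required to lie in $V(\varphi)$. We do not know for which $p\ne2$ the constant $\kappa_p$ is attained by quasi-duals in the strict sense of [19].

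## APPENDIX: THE STABILITY ESTIMATE

We prove Proposition 2. Write $t^{\langle a\rangle}=|t|^a\operatorname{sgn}t$. The use of a nonlinear eigenvalue problem for a kernel with a fixed sign pattern follows Pinkus [14]. What we add is the control of the remainder.

*Step 1: An extremal pair.* If an antiperiodic function $w$ is odd about $a$, then $D^{-1}w=\int_{a+1/2}^{\,\cdot}w$ is odd about $a+\frac12$. If $w$ also has the sign of $\sin\pi(\cdot-a)$, then $D^{-1}w$ has the sign of $\sin\pi(\cdot-a-\frac12)$.

Let $\mathcal A$ be the space of antiperiodic functions that are odd about $-L/2$, with the norm of $L_p(0,1)$. For $g\in\mathcal A$, the function $D^{-L}g$ vanishes on $\mathbb Z$, so it equals $\mathcal Kg$. Let $\kappa$ be the norm of $D^{-L}$ on $\mathcal A$. Since $\sigma\in\mathcal A$, we have $\pi^{-L}\le\kappa\le\kappa_p$.

By compactness, the norm is attained at a unit vector $g$. By Lemma 2, we may assume that $g\sigma\ge0$. Put $f=D^{-L}g/\kappa$. The Euler–Lagrange equation is

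$$(-1)^LD^{-L}f^{\langle p-1\rangle}=\kappa g^{\langle p-1\rangle},$$

because both sides have the symmetry of $\mathcal A$.

For an odd antiperiodic $F$, we have $\int F\,\ell(\cdot-j)=0$. Thus $\int F(s-Is)=\int Fs$ for all test functions $s$. It follows that $\mathcal K^TF-(-1)^LD^{-L}F$ is an antiperiodic polynomial, hence zero. Therefore

$$\mathcal Kg=\kappa f,\qquad\mathcal K^Tf^{\langle p-1\rangle}=\kappa g^{\langle p-1\rangle}.\tag{A-1}$$

By the sign rule for $D^{-1}$, the functions $|f|$ and $|g|^{p-1}$ are concave between consecutive zeros of $\sin\pi x$ and of $\sigma$, respectively. Their maxima are at least 1, by the normalization. Their derivatives are bounded by $1/\kappa$, since $g$ and $f^{\langle p-1\rangle}$ have $L_1(0,1)$ norms at most 1. So, uniformly in $p$,

$$f(x)/\sin\pi x\asymp1,\qquad g^{\langle p-1\rangle}(t)/\sigma(t)\asymp1.\tag{A-2}$$

*Step 2: The remainder.* The measures $d\mu=|f|^pdx$ and $d\nu=|g|^pdt$ give mass 1 to each unit interval. Put

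$$T(x,t)=\kappa^{-1}\mathcal K(x,t)f^{\langle p-1\rangle}(x)g(t)\asymp\mathcal H(x,t)|f(x)|^p|g(t)|^p.\tag{A-3}$$

By (A-1), $T$ has marginals $\mu$ and $\nu$. Define

$$U=(u/g)^{\langle p/2\rangle},\qquad V=(v/f^{\langle p-1\rangle})^{\langle p'/2\rangle}.$$

With $U=U(t)$ and $V=V(x)$, we then have

$$\mathcal D=\iint T\Big(\frac{U^2}p+\frac{V^2}{p'}-U^{\langle2/p\rangle}V^{\langle2/p'\rangle}\Big)\ge\frac1{2p^*}\iint T\,(U-V)^2.\tag{A-4}$$

The last step is a known refinement of Young's inequality [1]. It is immediate when $UV\le0$. Otherwise, by symmetry, assume $U,V>0$ and $p\ge2$. It then follows from $\frac2pUV+(1-\frac2p)V^2\ge U^{2/p}V^{2/p'}$.

*Step 3: Local constants.* Let $X=\{|\sin\pi x|\ge\tau\}$ and $Y=\{|\sigma|\ge\tau\}$. For small $\tau$, (A-2) shows that their complements have $\mu$- and $\nu$-mass at most $C\tau$ per unit interval. By (A-3) and Lemma 2, we can fix $\tau$ and $R$, independently of $p$, so that these masses are at most $\frac12$ and

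$$\int_{Y\cap[x-R,x+R]}T\,dt\ge\tfrac12|f(x)|^p,\qquad\int_{X\cap[t-R,t+R]}T\,dx\ge\tfrac12|g(t)|^p.\tag{A-5}$$

Put $J_k=[k-L,k+L]$ and $J'_k=[k-L-R,k+L+R]$, and define

$$\delta_k^2=\iint_{J'_k\times J'_k}T(U-V)^2.$$

By (A-4), $\sum_k\delta_k^2\le Cp^*\mathcal D$.

By continuity and periodicity, $\mathcal H\ge c>0$ on $(X\cap J'_k)\times(Y\cap J'_k)$. Let $A_k$ be the $\nu$-mean of $U$ on $Y\cap J'_k$. Expanding $(U-V)^2$ around $A_k$ on this product set gives

$$\int_{Y\cap J'_k}(U-A_k)^2d\nu+\int_{X\cap J'_k}(V-A_k)^2d\mu\le C\delta_k^2.$$

By (A-5) and the marginal property,

$$\int_{J_k}(V-A_k)^2d\mu\le2\int_{J_k}\int_{Y\cap J'_k}T(V-A_k)^2\,dt\,dx\le4\delta_k^2+4\int_{Y\cap J'_k}(U-A_k)^2d\nu.$$

The same argument applies to $U$. Hence

$$\int_{J_k}(U-A_k)^2d\nu+\int_{J_k}(V-A_k)^2d\mu\le C\delta_k^2,\qquad|A_{k+1}-A_k|\le C(\delta_k+\delta_{k+1}).\tag{A-6}$$

The second inequality follows from the first, applied on $J_k\cap J_{k+1}$.

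*Step 4: Return to $u$ and $v$.* Fix $k$, and put $l=k-m$. Let $\Delta$ be the sum of the $\delta_j$ with $j$ between $k$ and $l$, inclusive. Suppose for now that $\Delta>0$. Put $\gamma=2/p$ and $W=|U-A_l|$. Hölder's inequality and (A-6) give

$$\int_{J_l}|g|W^\gamma\le C\Delta^\gamma,\qquad\int_{J_l}|g|W\le C\Delta\Big(\int_0^1|g|^{2-p}\Big)^{1/2}\le C\sqrt{p^*}\,\Delta.$$

Indeed, $\int_0^1|g|^{2-p}\le1$ if $p\le2$. If $p>2$, then (A-2) bounds this integral by $C\int_0^1t^{-1+1/(p-1)}dt\le Cp$.

The difference $|U^{\langle\gamma\rangle}-A_l^{\langle\gamma\rangle}|$ is at most $2\min(W^\gamma,|A_l|^{\gamma-1}W)$ if $\gamma\le1$. It is at most $2(W^\gamma+|A_l|^{\gamma-1}W)$ if $1\le\gamma\le2$. In both cases,

$$\int_{J_l}\big|u-A_l^{\langle2/p\rangle}g\big|\le C\sqrt{p^*}\,\Delta\,(|A_l|+\Delta)^{2/p-1}.\tag{A-7}$$

Exchanging the roles of $p$ and $p'$ gives

$$\int_{J_k}\big|v-A_k^{\langle2/p'\rangle}f^{\langle p-1\rangle}\big|\le C\sqrt{p^*}\,\Delta\,(|A_k|+\Delta)^{2/p'-1}.\tag{A-8}$$

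The two exponents are opposite and lie in $(-1,1)$. By (A-6), $|A_k|+\Delta\asymp|A_l|+\Delta$. The product of the two integrals is therefore at most $Cp^*\Delta^2$. This also holds when $\Delta=0$, since both integrals then vanish.

*Step 5: Summation.* By hypothesis, $c(\cdot-l)$ annihilates $g=\kappa f^{(L)}$. By symmetry, $\beta(\cdot-k)$ annihilates $f^{\langle p-1\rangle}$. Thus (A-7) and (A-8) bound the $k$th term of (12) by $Cp^*\|c\|_\infty\Delta^2$. By the Cauchy–Schwarz inequality, the sum of $\Delta^2$ over $k$ is at most

$$(1+|m|)^2\sum_j\delta_j^2\le Cp^*(1+|m|)^2\mathcal D.$$

This proves (12). ■

## REFERENCES

1. J. M. Aldaz, A stability version of Hölder's inequality, *J. Math. Anal. Appl.* **343** (2008), 842–852.
2. T. Blu and M. Unser, Approximation error for quasi-interpolators and (multi-)wavelet expansions, *Appl. Comput. Harmon. Anal.* **6** (1999), 219–251.
3. T. Blu and M. Unser, Quantitative Fourier analysis of approximation techniques, Parts I and II, *IEEE Trans. Signal Process.* **47** (1999), 2783–2806.
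4. C. K. Chui and H. Diamond, A natural formulation of quasi-interpolation by multivariate splines, *Proc. Amer. Math. Soc.* **99** (1987), 643–646.
5. C. de Boor, R. DeVore, and A. Ron, Approximation from shift-invariant subspaces of $L_2(\mathbb R^d)$, *Trans. Amer. Math. Soc.* **341** (1994), 787–806.
6. C. de Boor and I. J. Schoenberg, Cardinal interpolation and spline functions VIII: The Budan–Fourier theorem for splines and applications, *in* "Spline Functions," Lecture Notes in Math. 501, Springer, Berlin, 1976.
7. R.-Q. Jia, Approximation with scaled shift-invariant spaces by means of quasi-projection operators, *J. Approx. Theory* **131** (2004), 30–46.
8. Yu. Kolomoitsev and M. Skopina, Approximation by multivariate quasi-projection operators and Fourier multipliers, *Appl. Math. Comput.* **400** (2021), 125955.
9. N. P. Korneichuk, "Exact Constants in Approximation Theory," Cambridge Univ. Press, Cambridge, 1991.
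10. K. V. Kostousov and V. T. Shevaldin, Approximation by local trigonometric splines, *Math. Notes* **77** (2005), 326–334.
11. D. Kotov and A. Krivoshein, Approximation by quasi-projection operators and dual wavelet frames in Sobolev spaces, arXiv:2607.09239, 2026.
12. B.-G. Lee, T. Lyche, and K. Mørken, Some examples of quasi-interpolants constructed from local spline projectors, *in* "Mathematical Methods for Curves and Surfaces: Oslo 2000," Vanderbilt Univ. Press, Nashville, 2001.
13. G. G. Magaril-Il'yaev, Mean dimension, widths, and optimal recovery of Sobolev classes of functions on the line, *Math. USSR-Sb.* **74** (1993), 381–403.
14. A. Pinkus, $n$-Widths of Sobolev spaces in $L^p$, *Constr. Approx.* **1** (1985), 15–62.
15. I. J. Schoenberg, "Cardinal Spline Interpolation," SIAM, Philadelphia, 1973.
16. Yu. N. Subbotin, Inheritance of monotonicity and convexity in local approximations, *Comput. Math. Math. Phys.* **33** (1993), 879–884.
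17. Sun Yongsheng and Li Chun, Best approximation of certain classes of smooth functions on the real axis by splines of a higher order, *Math. Notes* **48** (1990), 1038–1044.
18. A. Yu. Ulitskaya, Fourier analysis in spaces of shifts, arXiv:2208.03748, 2022.
19. M. Unser, Quasi-orthogonality and quasi-projections, *Appl. Comput. Harmon. Anal.* **3** (1996), 201–214.
20. M. Unser and I. Daubechies, On the approximation power of convolution-based least squares versus interpolation, *IEEE Trans. Signal Process.* **45** (1997), 1697–1711.
21. O. L. Vinogradov, Sharp constants for approximations of convolution classes with an integrable kernel by spaces of shifts, *St. Petersburg Math. J.* **30** (2019), 841–867.
22. O. L. Vinogradov and A. Yu. Ulitskaya, Sharp estimates for mean square approximation of classes of differentiable periodic functions by shift spaces, *Vestnik St. Petersburg Univ. Math.* **51** (2018), 15–22.
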